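# Hashed Attention Trains Where Exact Attention Stalls: A Stretched-Exponential Separation from Small-Logit Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse and low-rank attention is usually judged by how well it imitates exact attention. Heidari, Rahimi and Moon (2026) observed a different benefit: on a long document-matching task, their approximation ELSAA trained while exact attention stayed at chance. We prove that such a reversal can occur, with a gap that is stretched-exponential in the context length $N$.

We construct a synthetic document-matching task and train a one-layer network by gradient descent, starting from small logits and a zero readout. With an ELSAA layer that uses $O(\log N)$ hash bits and a fusion coefficient of at most $1/N$, the network reaches any fixed target loss in a number of steps independent of $N$. With exact attention, population gradient descent stays at chance loss for $\exp(N^{1/5})$ steps, although a solution with polylogarithmic weight norms exists.

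The barrier extends to multi-head Transformers with analytic activations, positional encodings and causal masks, for polylogarithmic widths and weight norms, depth $o(\log N/\log\log N)$, and logit scale at most $(\frac12-c)\log N$. If sums over positions carry small Gaussian noise, the label stays hidden even from polynomially deep networks with arbitrary tokenwise maps and bounded summands.

## 1 Introduction

For a sequence of length $N$, an attention head returns

$$
o_i=\frac{\sum_j e^{z_{ij}}v_j}{\sum_j e^{z_{ij}}},\qquad z_{ij}=\frac{\langle q_i,k_j\rangle}{\sqrt{d_h}} .
$$

Efficient variants restrict these sums to selected keys, replace them by a low-rank sketch, or do both. In the usual account, exact attention is the ideal and an approximation gives up some quality for speed.

Heidari et al. (2026) report an experiment that does not fit this account. Their layer, ELSAA, fuses a sorted-hash sparse branch with a low-rank branch. When asked whether two documents in a 64K-token input belong to the same class, it reached about 95% training accuracy, while exact attention remained near 50%. They suggest that approximation can make optimization possible where exact attention fails. One experiment cannot distinguish this from a problem of tuning, and their rank theorem concerns only expressivity.

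The familiar explanation for slow training at long context is dilution: with moderate logits, each key has weight about $1/N$. This suggests a polynomial slowdown. We show that the loss of signal can be far greater. A network built from diffuse averages depends on word frequencies through a rapidly converging power series. Reassigning a small fraction of the tokens to frequent words makes the first $N^{\Omega(1)}$ terms agree under the two labels. Sorting escapes this argument because it puts equal keys next to each other at every logit scale.

We make three contributions. First, we prove that on the resulting task, every sufficiently diffuse Transformer has correlation $\exp(-N^{\Omega(1)})$ with the label. This gives an escape-time bound for gradient descent and a limitation on every optimizer that uses noisy gradients. Second, we prove a version for noisy sums that requires no smoothness of the tokenwise maps. Third, we show that a one-layer ELSAA network learns the task in $O(1)$ steps. Its exact-attention counterpart can represent a solution, but stalls from the same initialization.

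## 2 Related Work

**Efficient attention.** Hashing and sorting were used in Reformer (Kitaev et al., 2020), SMYRF (Daras et al., 2020) and HyperAttention (Han et al., 2024). Scatterbrain (Chen et al., 2021) combines sparse and low-rank estimators. Recent lower bounds describe what efficient attention cannot represent or approximate (Ye et al., 2026; Ding, 2026; Haverbeck et al., 2026). Our separation concerns training and favors the efficient layer.

**Training at long context.** The closest results are those of Zucchet et al. (2025), who derive plateaus that grow polynomially with length in a simplified attention model, and Ram et al. (2025), who give improved convergence guarantees for input-dependent sparsity. To our knowledge, no superpolynomial gap in training time between exact attention and a hashed approximation was known.

Hahn (2020) bounds the influence of one token on a softmax Transformer; see also Hahn and Rofin (2024) and Veličković et al. (2025). We bound interactions of every order. Multiplying logits by $\log N$ is a known remedy for dilution (Chiang and Cholak, 2022), and our barrier ends at that scale.

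**Lower bounds for gradient methods.** Many such bounds use a large family of targets or a symmetry of the learner (Shalev-Shwartz et al., 2017; Abbe and Boix-Adserà, 2022; Abbe et al., 2024). Malach and Shalev-Shwartz (2021) separate convolutional from fully connected networks in this way. Our task is one fixed distribution, and a single statistic of the input predicts its label.

**Distribution testing.** Hiding a property of rare symbols by matching frequency moments is a method from sublinear algorithms (Raskhodnikova et al., 2009; Valiant, 2011; Wu and Yang, 2019). Interpolation at square nodes appears in Špalek's (2008) dual polynomial for OR. We borrow both ideas. The new step is to apply them to a network that reads the entire input.

## 3 Methodology

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural.

### 3.1 The document-matching task

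Fix $\varepsilon\in(0,\frac1{10}]$ and $\xi\in(0,1)$. An input $X$ consists of two documents of length $n=N/2$. The vocabulary is $\{0,1,\dots,2N\}$, where $0$ is a filler word. Each other word has a *rate* $r\in\mathbb R_{\ge0}^2$, its expected count in each document.

Matching documents share their words, and non-matching documents do not. These cases correspond to the measures

$$
\tau_+=\delta_{(1,1)},\qquad \tau_-=\delta_{(1,0)}+\delta_{(0,1)} .
$$

We add a tail of frequent words. Let $k=\lfloor\varepsilon N^{\xi/4}/26\rfloor$ and $s_i=4i^2/\varepsilon$ for $1\le i\le k$. Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for these nodes, and set

$$
s_0=w_0=1,\qquad w_i=-\frac{\ell_i(1)}{s_i^2},\qquad q=\frac{1-\varepsilon}{\sum_{i=0}^k|w_i|s_i}.
$$

Write $s\star\tau$ for the image of $\tau$ under $r\mapsto sr$. For $y=\pm1$, define

$$
\pi_y=\frac q4\sum_{i=0}^k|w_i|\,\bigl(s_i\star\tau_{y\,\mathrm{sign}(w_i)}\bigr)+(\text{remaining mass})\,\delta_{(0,0)} .
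$$

The distribution $\mathcal D(N,\varepsilon,\xi)$ is generated as follows.

1. Draw a uniform label $y$, then independent rates $r_1,\dots,r_{2N}\sim\pi_y$.
2. Fill each position of document $j\in\{1,2\}$ independently. Use word $u$ with probability $r_{u,j}/n$, and the filler otherwise.

If the rates of either document sum to more than $n$, use only fillers.

The tail and the filler together make up at most a $2\varepsilon+o(1)$ fraction of the tokens in expectation. With high probability, the total variation distance between the two word distributions is at most $\varepsilon+o(1)$ when $y=1$, and at least $1-2\varepsilon-o(1)$ when $y=-1$.

### 3.2 Exact-attention networks

Let $\mathrm{nm}(h)=h/\sqrt{1+|h|^2}$. Other RMS normalization constants amount to rescaling the weights. The initial state $h_i$ is a word embedding plus an arbitrary position embedding. It passes through $L\ge1$ residual sublayers of two kinds.

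- An **attention sublayer** adds $\sum_{\text{heads}}W_O\sum_jP_{ij}W_V\,\mathrm{nm}(h_j)$. The weights $P_{ij}$ are the softmax, over all $j$ or over $j\le i$, of
$$z_{ij}=\langle W_Q\,\mathrm{nm}(h_i),\,U_{ij}W_K\,\mathrm{nm}(h_j)\rangle/\sqrt{d_h}.$$
The $U_{ij}$ are fixed orthogonal matrices, which allows rotary encodings.
- An **MLP sublayer** adds $W_2\,\mathrm{act}(W_1\mathrm{nm}(h_i)+b_1)+b_2$, where $\mathrm{act}$ is SiLU, GELU or tanh.

The output is $f_\theta(X)=\alpha\langle a,\phi_\theta(X)\rangle$, where $\alpha\ge1$ is fixed, $a$ is the readout, and

$$
\phi_\theta(X)=\frac1N\sum_{i=1}^N\Bigl(m^{-1/2}\,\mathrm{act}(W\mathrm{nm}(h_i)),\ 1\Bigr)\in\mathbb R^{m+1}.
$$

The lower bounds also allow reading only position $N$.

### 3.3 The two networks being compared

Both networks have one single-head attention sublayer with $d_h=d$ and fixed $W_O=I$, followed by the output map with SiLU and $\alpha=d$. They use no positional information or mask. At initialization:

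- word embeddings are uniform on the unit sphere;
- $W_Q,W_K,W_V$ are Haar orthogonal;
- $W$ has standard Gaussian entries, and $a=0$.

All these draws are independent. The **exact network** uses softmax attention. The **hashed network** uses the ELSAA rule

$$
o_i=g_{\mathrm{sp},i}\,\frac{d_{\mathrm{sp},i}}{d_{\mathrm{sp},i}+\lambda d_{\mathrm{lr},i}}\,O_{\mathrm{sp},i}+g_{\mathrm{lr},i}\,O_{\mathrm{lr},i}.
$$

**Sparse branch.** Queries and keys are sorted separately by their signs against $\lceil10\log N\rceil$ Gaussian hyperplanes, redrawn for each example. Both lists are cut into blocks of size $b$. Each query attends exactly to the key block with the same index as its own block. This gives the output $O_{\mathrm{sp},i}$ and denominator $d_{\mathrm{sp},i}$.

**Low-rank branch.** The RACE branch of ELSAA computes $d_{\mathrm{lr},i}=\sum_j\mathcal K(q_i,k_j)$ and $O_{\mathrm{lr},i}=\sum_j\mathcal K(q_i,k_j)v_j/d_{\mathrm{lr},i}$. The kernel is an average, over tables, of $\langle p(q),p(k)\rangle$. Here $p(x)$ is the softmax of $\beta\langle\tanh(Gx),\cdot\rangle$ over sign vectors, and $G$ is a Gaussian matrix drawn at initialization. We fix $\beta$, the number of tables and the number of rows of $G$. Then $c_0\le\mathcal K\le1$ for a constant $c_0>0$.

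**Fusion.** The gates are sigmoids of affine functions of $q_i$, initialized at zero. We fix $\lambda\in[0,1/N]$. This departs from Heidari et al., whose $\lambda$ starts at order one. Since $d_{\mathrm{lr},i}=\Theta(N)$, a constant $\lambda$ would shrink the sparse branch by a factor $O(b/N)$.

### 3.4 Training

The loss is $\mathcal L(\theta)=\mathbb E\log(1+e^{-yf_\theta(X)})$, so chance is $\log2$. All trainable parameters follow

$$
\theta_{t+1}=(1-\omega)\theta_t-\frac\eta B\sum_{j=1}^B\nabla_\theta\log\bigl(1+e^{-y_jf_{\theta_t}(X_j)}\bigr),\tag{1}
$$

with fresh examples and weight decay $\omega\in[0,\frac12]$. We write $B=\infty$ for the population update. Backpropagation treats the sorting permutations as constants.

## 4 A Moment View of Long-Context Training

Throughout, $N$ is sufficiently large in terms of $\varepsilon$ and $\xi$, and

$$
\delta_N=\exp(-\varepsilon N^{\xi/4}/50).
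$$

**Definition 4.1 (Diffuse parameters).** For a network from Section 3.2, let $R\ge2$ bound the widths, the number of heads, $\alpha$, the operator norms of the weight matrices, and the norms of the readout, biases and individual embeddings. The *logit scale* is

$$S=\max_{\text{heads}}\|W_Q\|\|W_K\|/\sqrt{d_h}.$$

For $\sigma\in(0,1]$, call $\theta$ *$\sigma$-diffuse* if

$$
e^{2S}R^{C_0L}\le\sigma N^{1-\xi},
$$

where $C_0$ is a sufficiently large absolute constant. *Diffuse* means $1$-diffuse.

For example, suppose $R$ is polylogarithmic, $L=o(\log N/\log\log N)$ and $S\le(\frac12-c)\log N$. Then $\theta$ is diffuse with $\xi=c$.

**Definition 4.2 (Noisy averaging).** In a noisy averaging computation, position $i$ starts in state $h_i=(i,X_i)$. An observer $i=0$ starts in a fixed state. In each round, every $i\in\{0,\dots,N\}$ appends to its state the vector

$$
\frac1N\sum_{j=1}^NK(h_i,h_j)+\sigma Z_i .
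$$

The $Z_i$ are fresh independent standard Gaussian vectors. The function $K$ may change between rounds and is any measurable vector-valued function with $|K|\le1$. The output is the observer's final state.

The forward and backward passes of a Transformer have this form, with $O(L)$ rounds, if each average over positions is divided by a bound on its summands and then perturbed. Tokenwise maps are unrestricted, so ReLU and tokenwise expert routing are allowed.

**Theorem 4.3 (Flat landscape).** *Let $(X,y)\sim\mathcal D(N,\varepsilon,\xi)$.*

*(a) If $\theta$ is diffuse, then $|\mathbb E[y\phi_\theta(X)]|\le\delta_N$ and $\mathcal L(\theta)\ge\log2-\delta_N$.*

*(b) If $\theta$ is $\sigma$-diffuse and $Z$ is standard Gaussian, the laws of $(f_\theta(X),\nabla_\theta f_\theta(X))+\sigma Z$ under the two labels are within $\delta_N$ in total variation.*

**Theorem 4.4 (Arbitrary tokenwise maps).** *Consider a noisy averaging computation on $\mathcal D(N,\varepsilon,\xi)$ with at most $\sigma^2N^{1-\xi}$ rounds. The laws of its output under the two labels are within $\delta_N$ in total variation.*

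**Corollary 4.5 (Any optimizer).** *Suppose an optimizer uses at most $T$ fresh examples. For each, it adaptively chooses a computation covered by Theorem 4.3(b) or Theorem 4.4, and sees only its output and the label. Then its trajectory is within $T\delta_N$ in total variation of its trajectory on independent random labels.*

Thus, for $T\ll1/\delta_N$, the labels give an optimizer essentially no help in leaving this regime. The next result bounds the time to leave it, with no added noise.

**Theorem 4.6 (Escape time).** *Let $\theta_0$ have readout $a=0$, and let*

$$\mathcal B=\{c\theta_0+v:\ 0\le c\le1,\ |v|\le1\}.$$

*Suppose every $\theta\in\mathcal B$ is diffuse with a common $R$ and satisfies $\eta\alpha^2|\phi_\theta(X)|^2\le4$ for all $X$. Put $H=\min(T,1/\omega)$, and suppose that for some $u\ge1$,*

$$
H^2R^{C_0L}\bigl(\delta_N+\sqrt{u/B}\bigr)\le1 .
$$

*Then, with probability at least $1-Te^{-u}$, the iterates (1) satisfy $\mathcal L(\theta_t)\ge\log2-\delta_N$ for all $t\le T$. For $B=\infty$ this holds deterministically.*

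The condition on $\eta$ is a stability condition for training the readout alone.

**Theorem 4.7 (Training separation).** *There is an absolute constant $b_0$ with the following property. Fix $b\ge b_0$, the RACE hyperparameters and a target loss $\varepsilon_0\in(0,\frac12)$. Then there are positive constants $C,\eta_0,\omega_0,T$ such that the following holds for every sufficiently small fixed $\varepsilon$.*

*Let $N\to\infty$ through multiples of $2b$. Train the networks of Section 3.3 on $\mathcal D(N,\varepsilon,0.9)$, with $d=\lceil C\log N\rceil$, $m=\lceil Cd\rceil$ and $\eta=\eta_0/d^2$.*

*(i) **The hashed network learns.** For every $B\in\{1,2,\dots,\infty\}$ and $\omega\le\omega_0$, with probability $1-o(1)$ over initialization,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L(\theta_t)\le\varepsilon_0 .$$

*(ii) **The exact network stalls.** Suppose either $B=\infty$ and $0\le\omega\le\omega_0$, or $B\ge N^{1/4}$ and $\omega=\omega_0$. With probability $1-o(1)$,*

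$$\mathcal L(\theta_t)\ge\log2-e^{-N^{1/5}}\qquad\text{for all }t\le e^{N^{1/5}} .$$

*(iii) **The exact network has a solution.** Some choice of its parameters has $R=(\log N)^{O(1)}$, $S=O(\log N)$ and loss at most $\varepsilon_0$.*

Appendix A proves the moment comparison. Appendix B proves the lower bounds, and Appendix C proves Theorem 4.7.

## 5 Complexity of Training

The proof gives

$$T=O\bigl(b^2\varepsilon_0^{-2}\log^2(1/\varepsilon_0)\bigr).$$

With $B=1$, the hashed network therefore needs a constant number of example sequences and $N(\log N)^{O(1)}$ arithmetic operations in total. The lower bound for the exact network counts optimization steps, so a faster implementation of exact attention does not affect it.

## 6 Results and Discussion

**The logarithmic logit scale is the right order.** At constant depth and polylogarithmic size, a barrier exists up to $S=(\frac12-c)\log N$ for every fixed $c>0$. Theorem 4.7(iii) gives a solution with $S=O(\log N)$, and its construction works for every $\xi$. We do not claim that exact attention fails when initialized at that larger scale.

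**The gain comes from sorting.** RACE is also an average of a bounded kernel, so Theorem 4.4 applies to its noisy version. In the experiment of Heidari et al., RACE alone trained successfully. Our theorem establishes the kind of separation they proposed, but it does not identify the cause of their particular run.

**Scope.** The task is synthetic, and the bounds are asymptotic. Without weight decay, minibatch noise might carry the weights out of the diffuse region. With the gradient noise of Corollary 4.5, this is essentially as likely on random labels as on true ones.

## 7 Future Work

**Natural frequency profiles.** Our tail is chosen to cancel moments exactly. It is open how much cancellation ordinary Zipfian text produces.

**Nonsmooth networks.** Theorem 4.4 handles ReLU when sums are noisy. We do not know whether an equally strong bound holds for deep ReLU networks in exact arithmetic.

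## 8 Conclusion

On an explicit document-matching task, from small logits and a zero readout, replacing exact attention by sparse + low-rank attention reduces the training time of population gradient descent from at least $\exp(N^{1/5})$ steps to a constant. Both networks can represent a solution. Diffuse averaging retains little beyond low-order frequency moments, while sorting exposes repeated words from the first step.

## Appendix A. Moment Comparison

The argument has three parts. The rate distributions agree in low degree, a holomorphic extension controls high-order differences, and a hybrid argument combines these facts.

### A.1 Matching moments

**Lemma A.1.** *We have $1-2\varepsilon\le q\le1$, and $\pi_\pm$ are probability measures with mean $(1-\varepsilon)/4$ in each coordinate. They agree on every polynomial of total degree at most $k+1$. All rate coordinates are at most $s_k\le\varepsilon N^{\xi/2}/160$.*

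*Proof.* Since $|1-s_j|\le s_j$,

$$
|\ell_i(1)|\le\prod_{j\ne i}\frac{j^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2 .
$$

Hence $\sum_{i\ge1}|w_i|s_i\le\frac\varepsilon2\sum_{i\ge1} i^{-2}\le\varepsilon$, which gives the bounds on $q$. The mass away from the origin is at most $\frac q2\sum_i|w_i|\le\frac12$.

Both $\tau_\pm$ have first moment $(1,1)$. This gives the means and settles degree one. For a monomial $P$ of degree $j\in[2,k+1]$,

$$
\int P\,d(\pi_+-\pi_-)=\frac q4\Bigl(1-\sum_{i=1}^k\ell_i(1)s_i^{j-2}\Bigr)\int P\,d(\tau_+-\tau_-)=0,
$$

because interpolation at $k$ nodes is exact for $s\mapsto s^{j-2}$. The bound on $s_k$ follows from the choice of $k$. ∎

### A.2 Smooth statistics

Put

$$\rho=N^{\xi/2},\qquad n_0=\lceil N^{1-\xi/2}\rceil,\qquad I_0=\{1,\dots,n_0\}\cup\{N\}.$$

For sequences $x,x'$, let $x^J$ agree with $x'$ on $J$ and with $x$ elsewhere.

**Definition A.2.** A real function $F$ of the sequence is *$A$-smooth* if the following holds whenever $x,x'$ agree on $I_0$. There is a holomorphic function $\widetilde F$ on

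$$\{t\in\mathbb C^{[N]\setminus I_0}:\ |t|_1<\rho\},$$

bounded in modulus by $A$, with $\widetilde F(\mathbf 1_J)=F(x^J)$ for every $J\subseteq[N]\setminus I_0$ with $|J|<\rho$.

Taking $t=0$ shows that $|F|\le A$. Define

$$\Delta_JF=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(x^{J'}).$$

**Lemma A.3.** *If $F$ is $A$-smooth, then for all $x,x'$ and $s\ge0$,*

$$
\sum_{|J|=s}|\Delta_JF|\le A\kappa^s,\qquad\kappa=20N^{1-\xi/2}.
$$

*Proof.* First let $J$ be disjoint from $I_0$, with $|J|=s\ge1$. Then $\Delta_JF$ does not depend on $x'$ on $I_0$, so we may assume that $x$ and $x'$ agree there.

If $s<\rho/2$, then $\Delta_JF$ is the integral of the mixed derivative $\partial_J\widetilde F$ over $[0,1]^J$. Around each point of this cube, the polydisc of radius $\rho/(2s)$ in the coordinates $J$ lies in the domain. Cauchy's estimate gives $|\Delta_JF|\le A(2s/\rho)^s$. If $s\ge\rho/2$, use $|\Delta_JF|\le2^sA$. In both cases,

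$$|\Delta_JF|\le A(4s/\rho)^s.$$

There are at most $(eN/s)^s$ such sets.

For general $J$, expand the differences in $J\cap I_0$ into $2^{|J\cap I_0|}$ terms and apply this bound to each. The total is at most

$$
A\sum_{j=0}^s(2|I_0|)^j(4eN/\rho)^{s-j}\le A\,(2|I_0|+4eN/\rho)^s\le A\kappa^s .\qquad∎
$$

### A.3 Replacing one word at a time

**Proposition A.4.** *Every $A$-smooth $F$ satisfies*

$$\bigl|\mathbb E[F\mid y=1]-\mathbb E[F\mid y=-1]\bigr|\le10NA\,2^{-k}.$$

*Proof.* Change the laws of the $2N$ rates from $\pi_+$ to $\pi_-$, one at a time. At the step for word $u$, condition on all the other rates.

Call these rates *good* if they sum to at most $(1-\varepsilon/2)n$ in each document. Each sum has mean at most $(1-\varepsilon)n$, variance at most $s_kn$, and summands in $[0,s_k]$. By Bernstein's inequality, the rates fail to be good with probability at most

$$2\exp\bigl(-\varepsilon^2n/(12s_k)\bigr)\le2\cdot2^{-k}.$$

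This case contributes at most $4A2^{-k}$.

For good rates, adding $r_u$ cannot make a sum exceed $n$. Draw $x$ with $r_u=0$, and let $p_j\ge\varepsilon/2$ be the filler probability in document $j$. Let $x'$ be $x$ with every filler replaced by $u$.

To sample the sequence with rate $r_u$, switch each position of document $j$ from $x$ to $x'$ independently, with probability

$$\gamma_j=\frac{r_{u,j}}{np_j}\le\frac{4s_k}{\varepsilon N}\le\frac1{2\kappa}.$$

Writing $j(i)$ for the document containing position $i$, we obtain

$$
\mathbb E[F\mid r_u]=\mathbb E_x\sum_J\Delta_JF\prod_{i\in J}\gamma_{j(i)} .
$$

This is a polynomial in $r_u$. By Lemma A.3, its homogeneous part of degree $s$ is at most $A2^{-s}$ in absolute value. By Lemma A.1, the parts of degree at most $k+1$ have equal expectations under $\pi_+$ and $\pi_-$. The remaining parts contribute at most $A2^{-k}$ to the difference.

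Summing $5A2^{-k}$ over the $2N$ steps proves the claim. ∎

For every fixed $C$ and large $N$, we have $N^C2^{-k}\le\delta_N$. We use this to absorb polynomial factors below.

## Appendix B. Proofs of the Lower Bounds

Both smoothness proofs use the same interpolation. Fix $x,x'$ agreeing on $I_0$. At each position $j\notin I_0$, place two *copies*. One holds $x_j$ with weight $1-t_j$, and the other holds $x'_j$ with weight $t_j$. Positions in $I_0$ have a single copy of weight one.

Each copy has its own state. Every sum over positions becomes a weighted sum over copies. When $t=\mathbf 1_J$, copies of weight zero affect no other copy, so the computation reproduces the one on $x^J$.

### B.1 Proof of Theorem 4.3

Allow $t$ and the parameters $\theta'$ to be complex, extending inner products and squared norms in the network bilinearly. Set

$$
\nu=e^{2S}|t|_1/n_0+|\theta'-\theta| .
$$

At the base point $(0,\theta)$, all states are real and all logits lie in $[-S,S]$. Suppose the states entering a sublayer are each within $D$ of their base values, where $D+\nu\le R^{-C}$ for a large absolute constant $C$. We check each operation.

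*Normalization.* For real $h$ and complex $v$ with $|v|\le\frac14$, the quantity $1+(h+v)^\top(h+v)$ differs from $1+|h|^2$ by at most a third of the latter. So $\mathrm{nm}$ is holomorphic and bounded by an absolute constant on this ball. It is therefore $O(1)$-Lipschitz on the ball of half the radius.

*Tokenwise maps.* Each permitted activation is holomorphic, with bounded derivative, on $|\mathrm{Im}\,z|<1$. Hence logits, values and MLP outputs change by at most $R^{O(1)}(D+\nu)$.

*Softmax.* Let $Z$ be the base denominator of a query. If the query sees any interpolated position, it sees at least $n_0$ positions, so $Z\ge n_0e^{-S}$. This also holds under the causal mask.

The changes of copy weights have total modulus at most $2|t|_1$. Thus the vector of unnormalized attention weights changes in $\ell_1$ by at most

$$
Z\Bigl(R^{O(1)}(D+\nu)+O(e^{2S}|t|_1/n_0)\Bigr)=Z\,R^{O(1)}(D+\nu).
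$$

The same bound holds if the query sees no interpolated position. The denominator stays nonzero, and the normalized weights change by $R^{O(1)}(D+\nu)$ in $\ell_1$.

Each sublayer therefore increases $D+\nu$ by a factor of at most $R^{O(1)}$. In particular, the factor $e^{2S}$ is paid only once. The output map is handled in the same way.

By induction, there is an absolute $C_1$ such that $\phi$ and $f$ are holomorphic and bounded by $R^{C_1}$ on $\{\nu<R^{-C_1L}\}$. Cauchy's estimate in $\theta'$ gives

$$
\|\partial_\theta\phi\|+|\nabla_\theta f|\le R^{O(L)}\tag{2}
$$

at $\theta'=\theta$, whenever $\nu<\frac12R^{-C_1L}$.

Now suppose $\theta$ is $\sigma$-diffuse, $\theta'=\theta$ and $|t|_1<\rho$. Then

$$\nu\le e^{2S}N^{\xi-1}\le\sigma R^{-C_0L}.$$

For large $C_0$, these points lie well inside the domain.

**(a)** For each unit vector $v$, the function $\langle v,\phi\rangle$ is $N$-smooth. Proposition A.4 gives $|\mathbb E[y\phi]|\le5N^22^{-k}$. The loss bound follows from $\alpha|a|\le N$ and $\log(1+e^{-z})\ge\log2-z/2$.

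**(b)** Let $g(t)=(f,\nabla_\theta f)$. By (2) and the Schwarz lemma along the complex line through $t$,

$$|g(t)-g(0)|\le R^{O(L)}\nu\le\sigma.$$

Since $g(0)$ is real, $|\mathrm{Im}\,g(t)|\le\sigma$.

A Gaussian density with covariance $\sigma^2I$ and complex mean $g$ has $L^1$ norm

$$
\exp\bigl(|\mathrm{Im}\,g|^2/(2\sigma^2)\bigr).\tag{3}
$$

Its integral over any measurable set $E$ is entire in $g$. Therefore $\Pr_Z[g+\sigma Z\in E]$ is $e^{1/2}$-smooth. Apply Proposition A.4 and take the supremum over $E$. ∎

### B.2 Proof of Theorem 4.4

Fix the real vectors received in every round by all copies and by the observer. These determine all states. The joint density at these vectors is a product of Gaussian densities whose means are affine in $t$.

For complex $t$, each mean has imaginary part of norm at most $2|t|_1/N$, since $|K|\le1$. There are at most $3N$ receivers and at most $\sigma^2N^{1-\xi}$ rounds.

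Integrate the modulus of the density, starting with the last round and using (3). For $|t|_1<\rho$, the result is at most

$$
\exp\Bigl(\sigma^2N^{1-\xi}\cdot3N\cdot\frac{(2\rho/N)^2}{2\sigma^2}\Bigr)=e^6 .
$$

By the theorems of Fubini and Morera, the integral of the density over any event is holomorphic in $t$. So the probability of any output event is $e^6$-smooth, and Proposition A.4 applies. ∎

### B.3 Proof of Corollary 4.5

Given the past, the next output and its label are within $\delta_N$ in total variation of that output and an independent sign. Couple the two runs one example at a time, and take a union bound. ∎

### B.4 Proof of Theorem 4.6

Write $\widehat{\mathbb E}$ for a batch average. The derivative of the loss in $f$ is $c(f)f-y/2$, where

$$c(f)=\frac{\tanh(f/2)}{2f}\in\bigl(0,\tfrac14\bigr].$$

Hence

$$
a_{t+1}=\Bigl((1-\omega)I-\eta\alpha^2\,\widehat{\mathbb E}[c(f)\phi\phi^\top]\Bigr)a_t+\frac{\eta\alpha}2\,\widehat{\mathbb E}[y\phi].
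$$

While $\theta_t\in\mathcal B$, the matrix has eigenvalues in $[-\omega,1-\omega]$. Its norm is therefore at most $1-\omega$. Also $\eta\alpha\le4$, because $\alpha\ge1$ and $|\phi|\ge1$.

Let $\Phi\le R^{O(1)}$ bound $|\phi|$ on $\mathcal B$. Theorem 4.3(a) and McDiarmid's inequality give

$$
|\widehat{\mathbb E}[y\phi]|\le\chi:=\delta_N+3\Phi\sqrt{u/B},
$$

except with conditional probability $e^{-u}$. Suppose this bound holds at every step before time $T$ at which $\theta_t\in\mathcal B$. Then $|a_t|\le2H\chi$ up to and including the first exit from $\mathcal B$.

By (2), the gradient in the other parameters has norm at most $\alpha|a_t|R^{O(L)}$. Summing their discounted updates gives

$$
|\theta_t-(1-\omega)^t\theta_0|\le H^2R^{O(L)}\chi\le1,
$$

provided $C_0$ is large enough. So no exit occurs by time $T$, and Theorem 4.3(a) bounds the loss. ∎

## Appendix C. Proof of the Separation

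### C.1 Typical inputs

Call a word *light* if its rate is $(1,1)$, $(1,0)$ or $(0,1)$. Let $M_u$ be the count of word $u$ in the whole input. Put $\mu_+=2$ and $\mu_-=1$.

**Lemma C.1.** *Given $y$, for every fixed function $G$ of polynomial growth,*

$$
\frac1N\sum_{u\text{ light}}G(M_u)=\frac q{\mu_y}\,\mathbb E\,G(\mathrm{Poisson}(\mu_y))+o_P(1).
$$

*The filler count is $(\varepsilon+o_P(1))N$.*

*Proof.* Each document's total rate has mean $(1-\varepsilon)n$ and variance at most $s_kn=o(n^2)$. This gives the filler count and shows that a total exceeds $n$ with probability $o(1)$.

There are $(q/\mu_y+o_P(1))N$ light words. Given the rates, each has count $\mathrm{Bin}(\mu_yn,1/n)$. This converges to the Poisson law, with all moments bounded.

The vector of counts is a sum of two independent multinomial vectors, so it is negatively associated (Joag-Dev and Proschan, 1983). In particular, nondecreasing functions of distinct counts have nonpositive covariance. Write $G$ as a difference of nondecreasing functions of polynomial growth. The sum then has conditional variance $O(N)$, and Chebyshev's inequality completes the proof. ∎

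Consequently, with probability $1-o(1)$, at most $3\varepsilon N$ tokens are not light, and

$$
\frac1N\sum_{u\text{ light}}M_u^2=\frac{5+y}2+O(\varepsilon),\qquad\sum_{u\text{ light}}M_u^4=O(N).\tag{4}
$$

Call such an input *typical*.

### C.2 A margin near initialization

Let $\zeta>0$ be a small constant, and define $\Psi(s)=\mathbb E\,\mathrm{SiLU}(\sqrt s\,Z)$ for standard normal $Z$. If $C$ is large enough in terms of $\zeta$, the following hold at initialization with probability $1-o(1)$:

- $|\langle e_u,e_v\rangle|\le\zeta$ for distinct word embeddings, and $|\langle e_u,W_Ve_v\rangle|\le\zeta$ for all $u,v$;
- $\|W\|\le3\sqrt m$, and every RACE hyperplane has norm at most $2\sqrt d$;
- uniformly over $|z|\le1$,
$$\frac1m\sum_{j=1}^m\mathrm{SiLU}((Wz)_j)=\Psi(|z|^2)+O(\zeta).$$

The first claim follows from spherical concentration and a union bound over $O(N^2)$ pairs. The second consists of standard Gaussian norm bounds. For the third, a fixed $z$ fails with probability at most $2e^{-\Omega(m\zeta^2)}$. Take a union bound over a $\zeta$-net of size $(3/\zeta)^d$, and use that both sides are $O(1)$-Lipschitz in $z$.

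Fix such an initialization. Let $\mathcal N$ consist of the non-readout parameters $c\theta_0+v$ with $1-\zeta\le c\le1$ and $|v|\le\zeta$. On $\mathcal N$, the inner-product estimates and the estimate involving $\Psi$ still hold with error $O(\zeta)$. The gates are $\frac12+O(\zeta)$, the logits are $O(d^{-1/2})$, and $|\phi|\le6$.

**Lemma C.2.** *Let $b\ge b_0$, and let $\zeta,\varepsilon$ be small enough in terms of $b$ and $c_0$. There are a vector $a^\circ$ with $|a^\circ|=O(1)$ and a number $\Gamma=\Omega(1/b)$ such that*

$$\Pr\bigl[y\langle a^\circ,\phi_\theta(X)\rangle\ge\Gamma\bigr]=1-o(1),$$

*uniformly over $\theta\in\mathcal N$. The probability is over the example and the hash.*

*Proof.* Keys of distinct words have cosine at most $\frac12$. They agree on one hash bit with probability at most $\frac23$. A union bound shows that all words receive distinct codes with probability $1-o(1)$. The occurrences of each word are then contiguous among the sorted keys. Assume this, and assume the input is typical.

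For query $i$, let $c_u$ count word $u$ in its key block. Define the block's *purity* as

$$p_i=\sum_u(c_u/b)^2\in[1/b,1].$$

**Purity determines the state norm.** Word values have squared norm $\frac12+O(\zeta)$ and pairwise inner products $O(\zeta)$. Hence

$$|O_{\mathrm{sp},i}|^2=p_i/2+O(\zeta).$$

Since $\lambda d_{\mathrm{lr},i}\le1$ and $d_{\mathrm{sp},i}\ge b/2$, the fusion multiplier is $1-O(1/b)$.

No word occurs more than $3\varepsilon N$ times, so the low-rank branch gives each word weight at most $3\varepsilon/c_0$. Thus $|O_{\mathrm{lr},i}|^2$ and $\langle O_{\mathrm{sp},i},O_{\mathrm{lr},i}\rangle$ are $O(\zeta')$, where $\zeta'=\zeta+\varepsilon/c_0$. Both outputs have inner product $O(\zeta)$ with the residual embedding.

Using $p_i/b\le p_i^2$, we obtain

$$
|h_i|^2=1+p_i/8+O(p_i^2+\zeta').
$$

Let

$$\psi(p)=\Psi\Bigl(\frac{1+p/8}{2+p/8}\Bigr).$$

The even part of SiLU is $\frac z2\tanh\frac z2$, which has positive derivative for $z>0$. So $\psi$ is smooth and $\psi'(0)>0$. Writing a bar for the average over queries,

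$$
m^{-1/2}\sum_{j=1}^m\phi_j=\psi(0)+\psi'(0)\,\overline p+O\bigl(\overline{p^2}+\zeta'\bigr).\tag{5}
$$

**The label determines the mean purity.** Each key block serves $b$ queries, so query averages equal block averages. Words that are not light contribute $O(\varepsilon)$ to both $\overline p$ and $\overline{p^2}$.

At most $N/b$ words are cut by a block boundary. By Cauchy–Schwarz and (4), the light ones among them satisfy $\sum M_u^2=O(N/\sqrt b)$. Therefore

$$
\overline p=\frac{5+y}{2b}+O(b^{-3/2}+\varepsilon).
$$

Within a block, $(\sum c_u^2)^2\le b\sum c_u^3$, with sums over light words. Summing over blocks and using (4) gives

$$\overline{p^2}=O(b^{-2}+\varepsilon).$$

Thus (5) equals

$$t_*+\frac{y\,\psi'(0)}{2b}+O(b^{-3/2}+\zeta'),\qquad t_*=\psi(0)+\frac{5\psi'(0)}{2b},$$

with an absolute implied constant. Choose $b_0$, and then $\zeta$ and $\varepsilon$, so that the error is at most $\Gamma=\psi'(0)/(4b)$. Take $a^\circ=(m^{-1/2},\dots,m^{-1/2},-t_*)$. ∎

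### C.3 Proof of part (i)

We use the regret argument of Zinkevich (2003). The output multiplier keeps the other parameters near initialization, as in lazy training (Chizat et al., 2019).

Put $A_t=\alpha a_t$ and $A^*=\Gamma^{-1}\log(8/\varepsilon_0)\,a^\circ$. By Lemma C.2 and $|\phi|\le6$, the scaled readout $A^*$ has loss at most $\varepsilon_0/4$ for all parameters in $\mathcal N$, once $N$ is large. Choose

$$
\eta_0=\frac{\varepsilon_0}{72},\qquad T=\Bigl\lceil\frac{2|A^*|^2}{\eta_0\varepsilon_0}\Bigr\rceil .
$$

While the other parameters lie in $\mathcal N$,

$$A_{t+1}=(1-\omega)A_t-\eta_0g_t,$$

where $g_t$ is an unbiased gradient of the loss in $A$ and $|g_t|\le6$. In particular, $|A_t|\le6\eta_0T$.

With the permutations fixed, $\|\partial_\theta\phi\|=O(\sqrt d)$ on $\mathcal N$. Indeed, in the maximum norm over tokens, every operation has bounded derivative except the RACE projection, which contributes $O(\sqrt d)$. The gradient updates therefore move the other parameters by a total of $O_T(\sqrt d/d^2)=o(1)$. If $\omega_0T\le\zeta$, induction shows that they remain in $\mathcal N$ for all $T$ steps.

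The loss is convex in $A$, so

$$
\mathbb E|A_{t+1}-A^*|^2\le\mathbb E|A_t-A^*|^2-2\eta_0\bigl(\mathbb E\mathcal L(\theta_t)-\varepsilon_0/4\bigr)+36\eta_0^2+O(\omega),
$$

where the last constant does not depend on $N$. Summing over $t$ gives

$$
\frac1T\sum_{t<T}\mathbb E\mathcal L(\theta_t)\le\frac{\varepsilon_0}4+\frac{|A^*|^2}{2\eta_0T}+18\eta_0+O(\omega/\eta_0).
$$

This is at most $\varepsilon_0$ for a small enough constant $\omega_0$. ∎

### C.4 Proof of part (ii)

With probability $1-o(1)$, we have $\|W\|\le3\sqrt m$ at initialization. On the set $\mathcal B$ of Theorem 4.6, the exact network then has

$$L=1,\qquad R=O(\log N),\qquad S\le4/\sqrt d,\qquad|\phi|\le6.$$

So it is diffuse for $\xi=0.9$, and $\eta\alpha^2|\phi|^2\le36\eta_0\le4$. Here $\delta_N=\exp(-\varepsilon N^{0.225}/50)$.

Apply Theorem 4.6 with horizon $\lfloor e^{N^{1/5}}\rfloor$. If $B=\infty$, its condition holds because $e^{2N^{1/5}}R^{C_0}\delta_N\to0$. If $B\ge N^{1/4}$ and $\omega=\omega_0$, take $u=2N^{1/5}$. Then $H\le1/\omega_0$ and $\sqrt{u/B}=O(N^{-1/40})$, so the condition holds again. The failure probability is at most $e^{-N^{1/5}}$. ∎

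### C.5 Proof of part (iii)

Reserve orthonormal vectors $f_1,f_2,f_3$. In their orthogonal complement, choose unit vectors $z_1,\dots,z_{2N}$ with pairwise inner products at most $\frac12$. This is possible when $C$ is large. Use the embeddings

$$e_u=(z_u+f_1)/\sqrt2\quad(u\ge1),\qquad e_0=f_2.$$

Choose a balanced factorization of

$$
\frac{W_Q^\top W_K}{\sqrt d}=16\log N\cdot\Pi+2\sqrt2\,\bigl(4\log N-\log(\varepsilon N)\bigr)f_1f_2^\top,
$$

where $\Pi$ projects onto that complement. Then $S=O(\log N)$.

A query for word $u\ge1$ gives unnormalized weight $N^4$ to each occurrence of $u$. It gives weight $N^4/(\varepsilon N)$ to each filler and at most $N^2$ to every other token. By Lemma C.1, its total attention on fillers is $1/(1+M_u)+o_P(1)$, uniformly in $u$.

Set $W_V=\sqrt2\,f_3f_2^\top$, and make every row of $W$ equal to $f_3^\top$. At an occurrence of $u$, each output neuron then equals $g(M_u)+o_P(1)$, where

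$$
g(M)=\mathrm{SiLU}\Bigl(\bigl(2(1+M)^2+1\bigr)^{-1/2}\Bigr).
$$

This function is bounded and strictly decreasing. Apply Lemma C.1 with $G(M)=Mg(M)$. The average of each neuron over tokens is

$$
\mathbb E\,g\bigl(1+\mathrm{Poisson}(\mu_y)\bigr)+O(\varepsilon)+o_P(1).
$$

The two expectations differ by a positive absolute constant. For small $\varepsilon$, thresholding at their midpoint has constant margin with probability $1-o(1)$. Scaling this classifier by a constant that depends on $\varepsilon_0$ gives loss at most $\varepsilon_0$. All the norms used are polylogarithmic in $N$. ∎
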